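\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\inj}{\mathrm{inj}}

\title{Regular Spectral Higher-Order Neural Networks Can Be Reconstructed from Gaussian Examples, However They Were Trained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Higher-order neural networks draw their non-linearity from products of activations, so that $L$ triadic layers compute a polynomial of degree $2^L$. In a \textit{Spectral Higher-Order Neural Network} (\textsc{shonn}) with $N$ neurons per layer, $O(N^3)$ eigenvector entries per layer are frozen and only $O(N^2)$ parameters are trained. We show that this changes the complexity of learning. For typical random frozen entries, a single algorithm reconstructs \emph{every} regular (stable and non-degenerate) \textsc{shonn} from noisy examples with Gaussian inputs, even if the trainable parameters were chosen by an adversary who saw the frozen ones. All layers are recovered with vanishing relative error, up to changes of hidden coordinates, in $O(N^9)$ operations, while the depth and the regularity constant may grow like a small power of $N$. For depth $o(\log N/\log\log N)$ and a polylogarithmic regularity constant, the recovered network predicts with relative error $N^{-1/2+o(1)}$. Reconstruction remains possible with $N^{3-\epsilon}$ trainable parameters per layer. When all triadic weights are trainable, equally regular networks of fixed depth $L$ have complexity $N^{\Omega(L)}$ in the correlational query model, in which our algorithm also runs.
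\end{abstract}

\section{Introduction}

Networks whose neurons multiply their inputs have been studied since the 1980s \cite{giles}, and they have always been expensive. A layer of $N$ neurons with triadic interactions carries $O(N^3)$ weights, and $L$ such layers produce a polynomial of degree $2^L$. Peri, Carletti, Fanelli and Febbe \cite{peri} recently applied the spectral parametrization of \cite{giambagli} to these layers. Their \textsc{shonn}s keep the triadic eigenvectors at their initial values, train $O(N^2)$ parameters per layer, and remain universal approximators. The experiments in \cite{peri,peri2} suggest that freezing does more than save parameters, since the spectral models also appear easier to train. An expressivity theorem cannot settle this point. Are deep spectral networks provably easier to learn than triadic networks in direct space, where every weight is free?

Guarantees for learning deep networks from random examples are scarce. Moment methods recover one hidden layer with non-degenerate weights \cite{janzamin,ge}, but for deeper ReLU networks neither non-degeneracy nor a small random perturbation suffices, under cryptographic assumptions \cite{dsv1}. The algorithm of \cite{ckm} handles any depth in time exponential in the number of neurons. Random networks of constant depth admit an approximation scheme whose exponent grows with the accuracy \cite{dsv2}. Other results assume a hierarchical target: layers that feed the output with rapidly decreasing weights \cite{allenzhu}, a hierarchy among the labels \cite{daniely}, or two polynomial stages joined by a narrow bottleneck \cite{fu,tabanelli}. For deep polynomial networks, there are also results on generic identifiability \cite{dahlgren} and on recovery from chosen queries \cite{tang}.

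A \textsc{shonn} raises a question of a different kind, because it is partly random and partly arbitrary. Its linear weights, biases and eigenvalues come out of training, and may depend on the frozen tensors in any way. A statement about the architecture must therefore hold for all of these parameters at once.

We prove such a statement for Gaussian inputs and for networks that are \emph{regular}, meaning that signals neither explode nor vanish and that no part of a layer is disconnected. With high probability over the frozen tensors, every regular \textsc{shonn}, of depth and regularity constant up to a small power of $N$, can be approximately reconstructed from its Hermite coefficients of order at most three. The running time has an exponent independent of the depth. To our knowledge, this is the first such guarantee for a deep architecture of full width that is uniform over its trainable weights. The mechanism is the gap between $N^2$ and $N^3$: training has too few degrees of freedom to correlate one frozen tensor with another, so a layer cannot hide what an earlier one did. In direct space it can, and we derive a lower bound from this.

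Section~\ref{sec:results} describes the results and Section~\ref{sec:discussion} discusses their scope. The main theorem is stated and proved in the Methods. The appendices treat direct space and give examples of regular networks.

\section{Results}\label{sec:results}

\subsection{Regular Triadic Networks}

All layers, including the input and the output, have $N$ neurons. Layer $\ell=1,\dots,L$ computes $h_\ell=f_\ell(h_{\ell-1})$, where
\begin{equation}\label{eq:layer}
f_\ell(h)=b_\ell+W_\ell h+Q_\ell(h,h),\qquad
Q_\ell(h,h)_k=\frac1N\sum_{i\le j}a^\ell_{kij}\,\phi^\ell_{kij}\,h_ih_j ,
\end{equation}
and $Q_\ell$ is a symmetric bilinear map. The frozen entries $\phi^\ell_{kij}$ are independent copies of a fixed subgaussian variable of mean zero and variance one. The bias $b_\ell$, the matrix $W_\ell$ and the \emph{mask} $a^\ell$ are trainable. Masks range over a linear space $\mathcal A$, chosen before the frozen entries, and we put $p=\max(\dim\mathcal A,N^2)$. The \textsc{shonn} of \cite{peri} corresponds to
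\[
a_{kij}=\tilde\lambda^{(in)}_{ij}-\tilde\lambda^{(out)}_k,\qquad p=N^2 .
\]
Direct space corresponds to allowing every mask.

The input $x$ is a standard Gaussian vector. To avoid evaluating a polynomial of huge degree in the far tails, we set $h_0=\pi(x)=\chi(|x|/\sqrt N)\,x$. Here $\chi$ is a fixed smooth function with $0<\chi(t)\le\min(1,3/t)$, equal to $1$ for $t\le2$ and to $3/t$ for $t\ge4$. Thus $h_0=x$ except with probability $e^{-N/2}$. The network computes $F(x)=h_L$. We write
\[
\mu_\ell=\E h_\ell,\qquad G_\ell=Df_\ell(\mu_{\ell-1})\cdots Df_1(\mu_0),\qquad G_0=I,\qquad
\|Q\|_\inj=\sup_{|u|=|v|=1}|Q(u,v)| ,
\]
and use $\|\cdot\|$ for the operator norm. For $\kappa\ge3$, a network is \emph{$\kappa$-regular} if all its layers satisfy the following.
\begin{itemize}
\item[(R1)] The mask entries obey $|a^\ell_{kij}|\le\kappa$. Their mean square is at least $\kappa^{-2}$ over $k$ for each pair $i\le j$, and also over the pairs for each $k$.
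\item[(R2)] $\|W_\ell\|\le\kappa$ and $\|Q_\ell\|_\inj\le\kappa/\sqrt N$. For every $x$, $|h_\ell|\le\kappa\sqrt N$ and $\|\partial h_m/\partial h_\ell\|\le\kappa$ for $0\le\ell<m\le L$.
\item[(R3)] $\|G_\ell\|\le\kappa$ and $\|G_\ell^{-1}\|\le\kappa$.
\end{itemize}
For a \textsc{shonn}, (R1) holds for instance when all eigenvalue differences lie between $1/\kappa$ and $\kappa$ in absolute value. Conditions (R2) and (R3) exclude exploding and vanishing gradients. Appendix~\ref{app:examples} gives regular networks of any depth, and regular networks of fixed depth that are far from all polynomials of degree below $2^L$.

The learner is told $L$ and $\kappa$. It receives independent examples $(x,y)$ with $y=F(x)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $x$ and $\sigma\le\kappa$. It does not need to know the frozen tensors.

\subsection{Reconstruction of the Hidden Layers}

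Affine changes of the hidden coordinates do not affect $F$, so we fix them by setting $z_\ell=G_\ell^{-1}(h_\ell-\mu_\ell)$. Expanding $f_\ell$ at $\mu_{\ell-1}$ gives the normal form
\begin{equation}\label{eq:normal}
z_0=\pi(x),\qquad z_\ell=z_{\ell-1}+B_\ell(z_{\ell-1},z_{\ell-1})-\E B_\ell(z_{\ell-1},z_{\ell-1}),\qquad F=\mu_L+Gz_L ,
\end{equation}
with $G=G_L$ and $B_\ell=G_\ell^{-1}Q_\ell(G_{\ell-1}\,\cdot\,,G_{\ell-1}\,\cdot\,)$. To reconstruct the network is to estimate $G$ and the ordered list $B_1,\dots,B_L$.

Theorem~\ref{th:main} does this for all $\kappa$-regular networks built on typical frozen tensors. From $2n$ examples, with $n\le N^3$, each $B_\ell$ is obtained with relative Frobenius error at most
\begin{equation}\label{eq:rate}
(\kappa L\log N)^{c}\sqrt{p/n},
\end{equation}
provided that this number is at most one. For a \textsc{shonn} with polylogarithmic $\kappa$ and $L$, any constant accuracy thus costs $N^2\operatorname{polylog}N$ examples. Up to logarithms, this is what least squares needs for a \emph{single} layer with an unknown tensor. If $n=N^3$ and $L=o(\log N/\log\log N)$, the recovered network also predicts $F(x)$ within $N^{o(1)}$ for most $x$, on an output whose natural scale is $\sqrt N$.

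\subsection{Comparison with Direct Space}

The algorithm only needs correlations $\E\langle q(x),y\rangle$ with $\E|q|^2\le1$, and $O(N^4)$ of them, each within $N^{-3}$, can replace the $2N^3$ examples. At any fixed depth and fixed $\kappa$, this yields vanishing prediction error whenever $p\le N^{3-\epsilon}$.

The exponent three cannot be reached. For every fixed $L$ divisible by four, Theorem~\ref{th:direct} exhibits regular networks in direct space for which $M$ correlations of tolerance $\tau$ are insufficient unless $M/\tau^2=\Omega(N^{L/4+2})$. The same conditions (R1)--(R3) hold on both sides of this comparison.

\section{Discussion}\label{sec:discussion}

For regular networks and Gaussian inputs, freezing the eigenvectors removes the depth from the exponent of the learning cost, which in the correlational model is impossible in direct space. The result also bears on the interpretability question raised in \cite{peri}: the hidden layers of a regular \textsc{shonn}, and their order, can be read from its input--output behavior.

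Several limits should be kept in mind. The algorithm is a moment method, it uses all $N$ outputs, and it returns a network in the form \eqref{eq:normal} rather than eigenvalues. We prove nothing about gradient descent, and regularity is an assumption on the trained network. The accuracy we prove saturates at $n=N^3$. Finally, the reconstruction bound is polynomial in $L$, while the prediction bound is exponential in $L$. Closing this gap and treating non-Gaussian inputs are natural next steps.

\section{Methods}

\subsection{Notation and Standard Tools}

Throughout, $N\ge3$ and $K$ denotes a power of $\kappa L\log N$. Its exponent depends only on the law of the frozen entries and may grow from line to line. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

A tensor $Y=(Y_{kij})$ is also a bilinear map with output index $k$, and its slices are the matrices $Y^k$. Let $Y^C$ be the $N^2\times N$ matrix with rows $(k,i)$ and columns $j$, and let $Y^D$ be the $N\times N^2$ matrix with rows $k$ and columns $(i,j)$. Both have norm at most $\sqrt N\|Y\|_\inj$. We identify $Y$ with $Y^C$ when multiplying it by a matrix, and we let $S$ exchange $i$ and $j$. Put $C_\ell=B_\ell^C$ and $D_\ell=B_\ell^D$. The \emph{flatness} of a matrix $A$ with $N^2$ rows is
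\[
\fl(A)=\sup_{|u|=|v|=1}|A^\top(u\otimes v)| .
\]
It satisfies $\fl(A)\le\|A\|$, $\fl(AX)\le\fl(A)\|X\|$ and $\fl(Y^C)=\|Y\|_\inj$.

In a regular network every $z_\ell$ is centered and $K$-Lipschitz, and
\begin{equation}\label{eq:apriori}
|z_\ell|\le K\sqrt N,\qquad \|B_\ell\|_\inj\le\frac K{\sqrt N},\qquad \|C_\ell\|,\|D_\ell\|\le K,\qquad \|\nabla^2F(x)\|_\inj\le\frac K{\sqrt N}.
\end{equation}
The last bound follows from
$\nabla^2F=\frac{\partial h_L}{\partial h_0}\nabla^2\pi+2\sum_\ell\frac{\partial h_L}{\partial h_\ell}Q_\ell(\nabla h_{\ell-1},\nabla h_{\ell-1})$.

For a function $u$, let $\bar u(t)=\E u(x+t)$. Its Hermite coefficients are $H_r(u)=\nabla^r\bar u(0)=\E[u\otimes\He_r(x)]$. We use the Gaussian Poincar\'e inequality in $L^2$ and $L^4$, Gaussian concentration for Lipschitz functions, and hypercontractivity. In particular, if $u:\R^N\to\R^N$ is centered and $\Lambda$-Lipschitz, then
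\begin{equation}\label{eq:poincare}
\|H_r(u)\|\le\sqrt{r!}\,\Lambda\ \text{ as an $N\times N^r$ matrix},\qquad \operatorname{Var}(u^\top Xu)\le4\Lambda^4\|X\|_F^2 .
\end{equation}
Three further facts are needed.
\begin{itemize}
\item The Hanson--Wright inequality \cite{rv}: for a fixed matrix $A$ and a vector $\phi$ of frozen entries, $|\phi^\top A\phi-\tr A|\le C(\sqrt t\|A\|_F+t\|A\|)$ with probability at least $1-2e^{-t}$.
\item For a sum $Z$ of independent centered $d_1\times d_2$ matrices $Z_i$, with $v=\max(\|\E ZZ^\top\|,\|\E Z^\top Z\|)$, one has \cite{tropp}
\begin{equation}\label{eq:tropp}
\E\|Z\|\le C\log(d_1+d_2)\Big(\sqrt v+\big(\E\max_i\|Z_i\|^2\big)^{1/2}\Big).
\end{equation}
\item For a fixed mask, $\|Q\|_\inj\le C\max|a_{kij}|/\sqrt N$, both in $L^2$ and with probability at least $1-e^{-N}$. Indeed, $\langle w,Q(u,v)\rangle$ is subgaussian at scale $\max|a_{kij}|/N$ for unit vectors, and a union bound over three $1/4$-nets applies.
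\end{itemize}

\subsection{The Reconstruction Algorithm}

Fix $K_0=(\kappa L\log N)^{c_0}$, with $c_0$ a sufficiently large constant. The operation $\clip$ lowers to $K_0$ all singular values that exceed it. It is the Frobenius projection onto a convex set, hence non-expansive.
\begin{enumerate}
\item On the first $n$ examples, compute the averages $\hat\mu$ of $y$ and $\hat H$ of $yx^\top$. Obtain $\hat G$ by moving each singular value of $\hat H$ to the nearest point of $[1/\kappa,\kappa]$.
\item On the other $n$ examples, set $\tilde y=\hat G^{-1}(y-\hat\mu-\hat Hx)$. Let $\hat T$ be the average of $\frac12\tilde y\otimes\He_2(x)$. Let $\hat M$ be the average of $\frac14\tilde y\otimes\He_3(x)$, as an $N^2\times N^2$ matrix whose rows carry the first two indices. Let $P$ project onto the left singular vectors of $\hat A=[\,\hat T^C\ \ \hat M\,]$ with singular value at least $1/K_0$.
\item Compute orthogonal eigenvectors $Y_1,\dots,Y_L$, of norm $\sqrt N$, for the $L$ largest eigenvalues of the symmetric operator $\mathcal P(Y)=PS(PY)$.
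\item Set $\hat s_t=\langle\hat T,Y_t\rangle/N$ and $Z_{tu}=Y_t^C\clip(Y_u^D)$. Let $\hat\Theta\in\R^{L\times L}$ minimize $\|\hat M-\sum_{t,u}\hat\Theta_{tu}Z_{tu}\|_F$.
\item Set $\hat\Xi=\hat\Theta(\hat s\hat s^\top-\hat\Theta^\top)^{-1}$ and $\hat o_\ell=\hat\Xi^{\ell-1}(I-\hat\Xi)\hat s$. Return $\hat B_\ell=\frac12(I+S)\clip\big(\sum_t(\hat o_\ell)_tY_t^C\big)$.
\item Define $\hat z_\ell$ and $\hat F$ by \eqref{eq:normal} with $\hat B_\ell,\hat G,\hat\mu$, replacing each expectation by the average over one batch of $N$ fresh Gaussian inputs.
\end{enumerate}
Counting a $d\times d$ eigenproblem as $O(d^3)$ arithmetic operations, the cost is $O(N^9)$ for $n\le N^3$ and $L\le\sqrt N$.

\begin{theorem}\label{th:main}
There is a constant $c$, depending only on the law of the frozen entries, with the following property. Fix $N,L,\kappa,\mathcal A$ and put $K_*=(\kappa L\log N)^c$. With probability at least $1-e^{-N}$, the frozen tensors are such that, for \emph{every} $\kappa$-regular network with masks in $\mathcal A$ and every $n$ with $K_*^2p\le n\le N^3$, the algorithm run on $2n$ Gaussian examples achieves the following with probability at least $0.99$.
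\begin{itemize}
\item[(i)] $\|\hat G-G\|_F\le K_*\sqrt{p/n}\,\|G\|_F$, and $\|\hat B_\ell-B_\ell\|_F\le K_*\sqrt{p/n}\,\|B_\ell\|_F$ for all $\ell$.
\item[(ii)] If $n=N^3$ and $\varepsilon:=K_*^L\sqrt{p/N^3}\le1$, then $\Pr_x\big(|\hat F(x)-F(x)|>\varepsilon\sqrt N\big)\le1/N$.
\end{itemize}
\end{theorem}

The idea is easiest to see if Hermite coefficients are replaced by Taylor coefficients. The composition of the maps $z\mapsto z+B_\ell(z,z)$ begins with
\[
x+\sum_mB_m(x,x)+2\sum_{\ell<m}B_m\big(x,B_\ell(x,x)\big)+\cdots .
\]
As a matrix, the cubic term has the low-rank part $\sum_{\ell<m}C_mD_\ell$. Together with the quadratic term, it reveals the joint column space of the $C_m$. A tensor with columns in this space has slices $\sum_mB_m^kU_m$, and for random tensors these slices are symmetric only when every $U_m$ is scalar. Step 3 therefore finds the span of the layers. Within that span, the sums $\sum_mB_m$ and $\sum_{\ell<m}B_m\otimes B_\ell$ determine the ordered list, by the formula of Step 5.

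Some of these steps have precedents. The matrix $\hat A$ plays the role of the Hankel matrix in realization theory \cite{hokalman}. Imposing a tensor symmetry on a computed subspace is the device of \cite{foobi}, and the effect of reshaping on spectral norms is exploited in \cite{hsss}. Step 5 is a discrete relative of recovering a path from its signature \cite{pss}. Our main task is to control the errors uniformly over the trainable parameters.

We use four scales,
\[
\rho=\frac{\sqrt p}{N}\ge1,\qquad \delta=\frac{\rho}{\sqrt N},\qquad \nu=\frac N{\sqrt n}\ge\frac1{\sqrt N},\qquad \eta=\rho\nu=\sqrt{\frac pn}\ge\max(\delta,\nu).
\]
The exponent $c$ is chosen last, so $K\eta$ may be assumed small for every $K$ below. In particular $L\le\sqrt N$. We write $A\approx A'$ if $A-A'=\Delta_1+\Delta_2$ with $\|\Delta_1\|_F\le K\rho$ and $\|\Delta_2\|\le K\eta$. The term $\Delta_1$ allows for a few directions in which training may create large correlations.

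\subsection{Properties That Survive Training}

The difference between Hermite and Taylor coefficients is governed by the derivatives of a covariance. We bound them by iterating the Poincar\'e inequality, as is customary for Appell polynomials.

\begin{lemma}\label{lem:cov}
Let $z:\R^N\to\R^N$ be smooth, centered and $\Lambda$-Lipschitz. For $1\le r\le3$, let $R_r(z)$ be the $r$-th derivative at $t=0$ of $\operatorname{Cov}z(x+t)$, viewed as an $N^2\times N^r$ matrix. Then $\|R_r(z)\|\le C\Lambda^2$ and $\|R_r(z)\|_F\le C\Lambda^2\sqrt N$.
\end{lemma}

\begin{proof}
If $\|X\|_F=1$, then $R_r^\top X=H_r(z^\top Xz)-\nabla^r(\bar z^\top X\bar z)(0)$. The first term has norm at most $C\Lambda^2$ by Bessel's inequality and \eqref{eq:poincare}. The second is a sum of rearrangements of $H_s(z)^\top XH_{r-s}(z)$ with $0<s<r$, so it obeys the same bound.

For the Frobenius norm, take $T=(T_{j,i_1\dots i_r})$ symmetric in $i_1,\dots,i_r$, and define
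\[
\Psi_T(x)=\sum T_{j,i_1\dots i_r}\,\partial_{t_{i_1}}\!\cdots\partial_{t_{i_r}}\Big[(z_j(x)-\bar z_j(t))\,e^{t\cdot x-|t|^2/2}\Big]_{t=0}.
\]
Then $\E\Psi_T=0$, and $\E[z_k\Psi_T]$ is the pairing of $T$ with the slice of $R_r$ whose first index is $k$. Differentiation in $x$ gives
\[
\partial_i\Psi_T=\sum_j\partial_iz_j\,\langle T_j,\He_r(x)\rangle+r\,\Psi_{T[i]},
\]
where $T[i]$ is obtained by fixing $i_1=i$. Let $\theta_r$ be the supremum of $\|\Psi_T\|_{L^2}$ over $\|T\|_F=1$. The Poincar\'e inequality yields $\theta_0\le\Lambda$ and $\theta_r\le\sqrt{r!}\,\Lambda+r\theta_{r-1}$. Since $\|z_k\|_{L^2}\le\Lambda$, each of the $N$ slices has norm at most $C\Lambda^2$.
\end{proof}

Let $B_m^\circ$ be obtained from $B_m$ by replacing $\phi^m$ with an independent copy, while $a^m$, $G_m$ and $G_{m-1}$ keep their values. Write $\E^\circ$ for the average over this copy, and define
\[
\Sigma_m=\E^\circ\,C_m^{\circ\top}C_m^\circ,\qquad \Sigma_m'=\E^\circ D_m^\circ D_m^{\circ\top},\qquad
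\beta_{m\ell}(U,U')=\sum_k\tr(B_m^kUB_\ell^kU').
\]
Let $\bar\beta_m$ be the $\E^\circ$-average of $\beta_{mm}$ with $B_m^\circ$ in place of $B_m$.

\begin{lemma}\label{lem:avg}
In a regular network, $\E^\circ\|B_m^\circ\|_\inj^2\le K/N$, and the eigenvalues of $\Sigma_m$ and $\Sigma'_m$ lie in $[1/K,K]$. Moreover, with $\gamma=1/K$,
\[
\bar\beta_m(U,U)\le(1-\gamma)\tr(U^\top\Sigma_mU)\qquad\text{whenever }\tr U=0 .
\]
\end{lemma}

\begin{proof}
The upper bounds follow from the estimate on $\|Q\|_\inj$ for a fixed mask. For the rest, let $Q$ be the resampled tensor, so that $Q^k=N^{-1}\sum_{i\le j}a_{kij}\phi_{kij}E^{ij}$ with $E^{ij}=\frac12(e_ie_j^\top+e_je_i^\top)$. Summing over all ordered pairs gives $\sum_{i,j}E^{ij}XE^{ij}=\frac12(X^\top+(\tr X)I)$. Hence (R1) implies
\[
\E^\circ\sum_k|Q^kv|^2\ge\frac{|v|^2}{4\kappa^2},\qquad \E^\circ\Big\|\sum_ku_kQ^k\Big\|_F^2\ge\frac{|u|^2}{4\kappa^2},
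\]
and
\[
\E^\circ\sum_k\|Q^kX-X^\top Q^k\|_F^2\ge\frac1{2\kappa^2N}\sum_{i,j}\|E^{ij}X-X^\top E^{ij}\|_F^2
=\frac{N\|X\|_F^2-(\tr X)^2}{2\kappa^2N}.
\]
By (R3), the first two inequalities bound $\Sigma_m$ and $\Sigma_m'$ from below. For traceless $U$, the matrix $X=G_{m-1}UG_{m-1}^{-1}$ is traceless, and
\[
B_m^{\circ k}U-U^\top B_m^{\circ k}=\sum_{k'}(G_m^{-1})_{kk'}\,G_{m-1}^\top(Q^{k'}X-X^\top Q^{k'})G_{m-1}.
\]
Therefore $2\tr(U^\top\Sigma_mU)-2\bar\beta_m(U,U)=\E^\circ\sum_k\|B_m^{\circ k}U-U^\top B_m^{\circ k}\|_F^2\ge\|U\|_F^2/K$.
\end{proof}

The next lemma is the only place where the number of trainable parameters matters. Let $X_{m\ell}$ be the matrix with rows $(k,i)$, columns $(j,j')$ and entries $B_m(e_j,B_\ell(e_i,e_{j'}))_k$.

\begin{lemma}\label{lem:uniform}
With probability at least $1-e^{-N}$ over the frozen tensors, every $\kappa$-regular network with masks in $\mathcal A$ satisfies the following, for all $m$, all $\ell<m$ and all $\|U\|_F,\|U'\|_F\le1$.
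\begin{itemize}
\item[(a)] The matrices $C_m^\top C_m-\Sigma_m$, $D_mD_m^\top-\Sigma_m'$, $C_m^\top C_\ell$ and $D_mD_\ell^\top$ have Frobenius norm at most $K\rho$.
\item[(b)] $\|D_mR_r(z_{m-1})\|_F\le K\rho$ for $r=1,2,3$.
\item[(c)] $\|X_{m\ell}\|\le K\delta$ and $|\beta_{m\ell}(U,U')|\le K\delta$.
\item[(d)] $|\beta_{mm}(U,U)-\bar\beta_m(U,U)|\le K\delta^{2/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
We discard the event that some frozen entry exceeds $N$ in absolute value. Fix $m$ and condition on $\phi^1,\dots,\phi^{m-1}$. Consider the following parameters:
\begin{itemize}
\item the trainable parameters of the first $m-1$ layers, restricted so that these layers are regular;
\item a mask $a^m\in\mathcal A$ bounded by $\kappa$;
\item a free matrix of norm at most $\kappa$, standing for $G_m^{-1}$;
\item two test matrices of Frobenius norm at most one.
\end{itemize}
They form a set that does not depend on $\phi^m$ and lies in a ball of radius $e^K$ in a space of dimension at most $Kp$. For fixed parameters, $B_m$ is the image of $\phi^m$ under a linear map of norm at most $K/N$.

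On this set, all our objects are $e^K$-Lipschitz. Indeed, if two parameter vectors are within $\epsilon$, then (R2) gives
\[
\sup_x|h_\ell-h'_\ell|\le3\kappa^2\sup_x|h_{\ell-1}-h'_{\ell-1}|+(\kappa N)^C\epsilon\qquad(\ell<m).
\]
So these activations differ by at most $(\kappa N)^{CL}\epsilon$. Bounds of the same form follow in turn for $\mu_\ell$, $G_\ell$, $G_\ell^{-1}$, $B_\ell$, $z_\ell$ and $R_r(z_\ell)$.

Let $\mathcal Q$ be an operator on tensors that is bounded by $e^K$, is $e^K$-Lipschitz in the parameters, and does not involve $\phi^m$. Apply the Hanson--Wright inequality with $t=Kp$ on a sufficiently fine net of the parameter set, which has $e^{Kp}$ points. Outside an event of probability $e^{-p}$, we obtain for all parameters
\begin{equation}\label{eq:quad}
\big|\langle B_m,\mathcal QB_m\rangle-\E^\circ\langle B_m^\circ,\mathcal QB_m^\circ\rangle\big|\le K\Big(\frac\rho N\|\mathcal Q\|_F+\rho^2\|\mathcal Q\|\Big)+N^{-2}.
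\end{equation}
For $\mathcal Q=\mathcal L^\top\mathcal L$, the average is at most $K\|\mathcal L\|_F^2/N^2$, and hence
\begin{equation}\label{eq:lin}
|\mathcal LB_m|\le K\big(\|\mathcal L\|_F/N+\rho\|\mathcal L\|\big)+N^{-1}.
\end{equation}
We use a bounded number of such families for each $m$, so a union bound gives the stated probability.

The maps $Y\mapsto Y^{C\top}C_\ell$, $Y\mapsto Y^DD_\ell^\top$ and $Y\mapsto Y^DR_r(z_{m-1})$ have $\|\mathcal L\|\le K$ and $\|\mathcal L\|_F\le KN$, by \eqref{eq:apriori} and Lemma~\ref{lem:cov}. Thus \eqref{eq:lin} proves (b) and the cross terms of (a).

For (c), both $\langle U,X_{m\ell}U'\rangle$ and $\beta_{m\ell}(U,U')$ pair $B_m$ with a rearrangement of $B_\ell(U\cdot,U'\cdot)$, up to transposing $U$ or $U'$. This tensor has squared norm $\sum_{i,j}|B_\ell(Ue_i,U'e_j)|^2\le\|B_\ell\|_\inj^2\le K/N$, and \eqref{eq:lin} applies again.

For the remaining claims, split $U=U_1+U_2$ according to whether a singular value exceeds a threshold $\omega$. Then $\|U_1\|_*\le1/\omega$ and $\|U_2\|\le\omega$.

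In $\langle C_m^\top C_m-\Sigma_m,U\rangle$, take $\omega=1/\rho$. The part $U_1$ contributes at most $K\rho$, because both matrices have norm at most $K$. The part $U_2$ corresponds to an operator with $\|\mathcal Q\|_F\le N$ and $\|\mathcal Q\|\le1/\rho$, so it contributes at most $K\rho$ by \eqref{eq:quad}. The same argument applies to $D_m$.

For (d), unit vectors $u,v$ satisfy
\[
|\beta_{mm}(uv^\top,U')|=\big|\tr\big(B_m(v,\cdot)\,U'B_m(u,\cdot)^\top\big)\big|\le\|B_m\|_\inj^2\|U'\|_*\le K/\sqrt N,
\]
and the same holds for $\bar\beta_m$. Both forms are symmetric, so the terms containing $U_1$ contribute at most $K/(\omega\sqrt N)$. The term $(U_2,U_2)$ has $\|\mathcal Q\|_F\le\sqrt N$ and $\|\mathcal Q\|\le\omega^2$, and contributes at most $K(\delta+\rho^2\omega^2)$. The choice $\omega=\rho^{-2/3}N^{-1/6}$ proves (d).
\end{proof}

From now on, the frozen tensors satisfy Lemma~\ref{lem:uniform}, and the network is an arbitrary regular one. Part (a) and Lemma~\ref{lem:avg} give
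\begin{equation}\label{eq:gram}
\begin{aligned}
\langle B_m,B_{m'}\rangle&=\mathbf 1_{m=m'}\tr\Sigma_m+O(K\delta N),\\
\langle C_mD_\ell,C_{m'}D_{\ell'}\rangle&=\mathbf 1_{m=m',\,\ell=\ell'}\tr(\Sigma_m\Sigma'_\ell)+O(K\delta N),
\end{aligned}
\end{equation}
for all indices. Both Gram matrices therefore have their eigenvalues in $[N/K,KN]$.

\subsection{The First Three Moments}

Put $T=\sum_mB_m$, $M_0=\sum_{\ell<m}C_mD_\ell$ and $A_0=[\,T^C\ \ M_0\,]$.

\begin{lemma}\label{lem:moments}
With probability at least $0.995$ over the examples,
\[
|\hat\mu-\mu_L|\le K,\qquad \|\hat G-G\|_F\le K\rho,\qquad \hat A\approx A_0,\qquad \fl(\hat A)\le K\nu .
\]
\end{lemma}

\begin{proof}
\emph{Population moments.} By \eqref{eq:normal},
\[
\bar z_m(t)=\bar z_{m-1}(t)+B_m\big(\bar z_{m-1}(t),\bar z_{m-1}(t)\big)+D_m\operatorname{Cov}z_{m-1}(x+t)+\text{const},\qquad \bar z_m(0)=0 .
\]
We differentiate up to three times at $t=0$ and sum over the layers. By Lemma~\ref{lem:uniform}(b), the covariance terms contribute at most $K\rho$ in Frobenius norm. The coefficients of $z_0$ differ from those of $x$ by $O(1)$, since $\E|\pi(x)-x|^2=O(1)$. We obtain, up to Frobenius errors $K\rho$,
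\[
H_1(z_m)=I,\qquad \tfrac12H_2(z_m)=\sum_{\ell\le m}B_\ell,\qquad \tfrac14H_3(z_L)=\sum_{\ell<m}\big(C_mD_\ell+X_{m\ell}+X'_{m\ell}\big),
\]
where $X'_{m\ell}$ is $X_{m\ell}$ with $j$ and $j'$ exchanged. In this computation the increment at order $r$ involves only coefficients of lower order. Substituting their approximations costs a factor $K$, by the operator bounds \eqref{eq:apriori} and \eqref{eq:poincare}. There are only three orders, so errors add over the layers and do not compound. By Lemma~\ref{lem:uniform}(c), $\frac14H_3(z_L)\approx M_0$.

\emph{Step 1.} Since $\E|y|^2(1+|x|^2)\le KN^2\le Kn$, Markov's inequality gives $|\hat\mu-\mu_L|\le K$ and $\|\hat H-H_1(F)\|_F\le K$. The matrix $\hat G$ is nearest to $\hat H$ among those with singular values in $[1/\kappa,\kappa]$, and $G$ is one of them. Hence $\|\hat G-G\|_F\le2\|\hat H-G\|_F\le K\rho$.

Condition on the first $n$ examples. For $r=2,3$ we have $\E[\tilde y\otimes\He_r]=\hat G^{-1}GH_r(z_L)$, which is within $K\rho$ of $H_r(z_L)$ by \eqref{eq:poincare}. Thus $\E\hat A\approx A_0$.

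\emph{Flatness.} For unit vectors $u,v$, put $w=\nabla\partial_v\langle u,\hat G^{-1}F\rangle$. Then $|w|\le K/\sqrt N$ by \eqref{eq:apriori}, and $(\E\hat A)^\top(u\otimes v)=(\frac12\E w,\frac14H_1(w))$. Bessel's inequality gives $\fl(\E\hat A)\le K/\sqrt N$.

\emph{Sampling.} It remains to show that $\E\|\hat A-\E\hat A\|\le K\nu$. The vector $\tilde y$ is a $K$-Lipschitz function of a standard Gaussian vector, with $|\E\tilde y|\le K$ and $\|\E\tilde yx^\top\|_F\le K$. Let $\|U\|_F=1$ and $w=U^\top\tilde y$. The singular value decomposition of $U$ gives $\E|w|^4\le K$. The variable $\langle w,x\rangle$ has mean at most $K$ in absolute value and gradient at most $K|Ux|+|w|$, so $\E\langle w,x\rangle^4\le K$. For $Z=\tilde y\otimes\He_3(x)$ we have
\[
Z^\top U=\langle w,x\rangle(xx^\top-I)-wx^\top-xw^\top,\qquad |ZU|^2=|\tilde y|^2\sum_i\langle\He_3(x),e_i\otimes U\rangle^2 .
\]
By Cauchy--Schwarz and hypercontractivity, both $\E|Z^\top U|^2$ and $\E|ZU|^2$ are at most $KN^2$. For $Z=(\tilde y\otimes\He_2(x))^C$, the same bounds follow from $Z^\top U=\langle w,x\rangle x-w$ and $Zv=\tilde y\otimes(\langle x,v\rangle x-v)$. In both cases, Gaussian tails give $\E\max\|Z\|^2\le KN^4$ over the $n\le N^3$ examples. Now \eqref{eq:tropp} bounds the expected error by $K(N/\sqrt n+N^2/n)\le K\nu$, and Markov's inequality ends the proof.
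\end{proof}

Suppose instead that the entries of $H_0(F),\dots,H_3(F)$ are supplied within $O(N^{-3})$. We then use $\frac12\hat G^{-1}H_2(F)$ and $\frac14\hat G^{-1}H_3(F)$ as $\hat T$ and $\hat M$. The sampling error is at most $K/N$, so the lemma holds as for $n=N^3$. This is the correlational version of the algorithm.

\subsection{The Span of the Layers}

\begin{lemma}\label{lem:span}
On the event of Lemma~\ref{lem:moments}, $\fl(P)\le K\nu$, each $Y_t$ satisfies $PY_t=Y_t$, and each $B_m$ is within $K\eta\sqrt N$ of $\operatorname{Span}\{Y_1,\dots,Y_L\}$.
\end{lemma}

\begin{proof}
\emph{The column space.} Let $V=[\,C_1\Sigma_1^{-1/2}\ \cdots\ C_L\Sigma_L^{-1/2}\,]$, so that $\fl(V)\le K/\sqrt N$. Let $\tilde V$ be block diagonal, with one block $I_N$ and one block that stacks the matrices $(\Sigma'_\ell)^{-1/2}D_\ell$ for $\ell<L$. Then $A_0=V\Omega\tilde V$, where $\Omega$ is the block lower triangular matrix of identities, multiplied on each side by the corresponding square roots. In particular $\|\Omega\|,\|\Omega^{-1}\|\le K$.

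By Lemma~\ref{lem:uniform}(a), $\|V^\top V-I\|_F\le K\rho$. Replacing the singular values of $V$ by one gives $V_*$ with orthonormal columns and $\|V-V_*\|_F\le K\rho$. In the same way we obtain $\tilde V_*$ with orthonormal rows. Hence $\hat A\approx A_*:=V_*\Omega\tilde V_*$. The projector onto the range of $A_*$ is $P_*=V_*V_*^\top$. For $c_0$ large, the non-zero singular values of $A_*$ are at least $2/K_0$.

We show that $P\approx P_*$ by Wedin's argument \cite{wedin}. The norm
\[
\|\Delta\|_\diamond=\inf_{\Delta=\Delta_1+\Delta_2}\big(\|\Delta_1\|_F/\rho+\|\Delta_2\|/\eta\big)
\]
is invariant under transposition and satisfies $\|X\Delta X'\|_\diamond\le\|X\|\|\Delta\|_\diamond\|X'\|$. Let $\Delta=\hat A-A_*$. We can write $P=\hat AX$ with $\|X\|\le K_0$. This gives $\fl(P)\le K\nu$ and $(I-P_*)P=(I-P_*)\Delta X\approx0$. Next, with $\Pi=(I-P)P_*$ and the pseudoinverse $X_*=(A_*A_*^\top)^+$,
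\[
\Pi=(I-P)\hat A\hat A^\top\Pi X_*-(I-P)\Delta A_*^+-(I-P)\hat A\Delta^\top X_* .
\]
As $\|(I-P)\hat A\|\le1/K_0$ and $\|X_*\|\le K_0^2/4$, we find $\|\Pi\|_\diamond\le\frac14\|\Pi\|_\diamond+K$. Thus $P-P_*=P(I-P_*)-\Pi\approx0$. It follows that $P\approx VV_*^\top$ and that $\|PC_m-C_m\|_F\le K\eta\sqrt N$. Since $SB_m=B_m$,
\begin{equation}\label{eq:eig}
\|\mathcal P(B_m)-B_m\|_F\le K\eta\sqrt N .
\end{equation}

\emph{Removing the exceptional directions.} For matrices $A$ and $\Delta$ with $N^2$ rows, and any $Y$ of compatible size with $N$ columns,
\begin{equation}\label{eq:flat}
\|A^\top S(\Delta Y)\|_F\le\fl(A)\,\|\Delta\|_F\|Y\|_F .
\end{equation}
Indeed, write $\Delta Y=\sum_tU_tw_t^\top$, with $U_t$ the columns of $\Delta$ and $w_t$ the rows of $Y$. Viewing $U_t$ as an $N\times N$ matrix, the $j$-th column of $S(U_tw_t^\top)$ is the product vector $U_te_j\otimes w_t$. So $\|A^\top S(U_tw_t^\top)\|_F\le\fl(A)\|U_t\|_F|w_t|$, and Cauchy--Schwarz proves \eqref{eq:flat}.

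In $\mathcal P$, replace the inner $P$ by $VV_*^\top$, using \eqref{eq:flat} with $A=P$. Then replace the outer $P$ by $V_*V^\top$, using the adjoint of \eqref{eq:flat} with $A=V$. Each step changes the operator by at most $K\nu\rho+K\eta\le K\eta$ in operator norm. Let $U_1,\dots,U_L$ be defined by $V_*^\top Y=(\Sigma_m^{1/2}U_m)_m$. We have shown that
\[
\langle Y,\mathcal P(Y)\rangle=\sum_{m,\ell}\beta_{m\ell}(U_m,U_\ell)+O(K\eta)\|Y\|_F^2,\qquad \sum_m\tr(U_m^\top\Sigma_mU_m)\le\|Y\|_F^2 .
\]

\emph{The gap.} Impose the $L$ linear conditions $\tr U_m=0$. By Lemma~\ref{lem:avg} and Lemma~\ref{lem:uniform}(c,d), the quadratic form is then at most $(1-\gamma+K\eta^{2/3})\|Y\|_F^2$. So the $(L+1)$-th largest eigenvalue of $\mathcal P$ is at most $1-\gamma/2$. By \eqref{eq:eig}, the component of $B_m$ orthogonal to $Y_1,\dots,Y_L$ has norm at most $K\eta\sqrt N$. Finally, \eqref{eq:eig} and \eqref{eq:gram} show that the top $L$ eigenvalues are positive, whence $PY_t=Y_t$.
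\end{proof}

\subsection{Ordering the Layers and Predicting}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Put $O_{tm}=\langle Y_t,B_m\rangle/N$. By Lemma~\ref{lem:span} and \eqref{eq:gram}, $\|O\|,\|O^{-1}\|\le K$, with an exponent that does not depend on $c_0$. The tensors $\tilde Y_t=\sum_m(O^{-1})_{mt}B_m$ satisfy
\[
B_m=\sum_tO_{tm}\tilde Y_t,\qquad \|Y_t-\tilde Y_t\|_F\le K\eta\sqrt N .
\]
For $c_0$ large, $\clip$ fixes every $\tilde Y_t^D$ and every $C_m$. Therefore $Z_{tu}$ is within $K\eta\sqrt N$ of $\tilde Z_{tu}=\tilde Y_t^C\tilde Y_u^D$. By \eqref{eq:gram}, the Gram matrix of the $Z_{tu}$ has eigenvalues at least $N/K$.

Let $\Gamma_{m\ell}=\mathbf 1_{\ell<m}$, $\Theta=O\Gamma O^\top$ and $s=O\mathbf 1$, so that $M_0=\sum\Theta_{tu}\tilde Z_{tu}$. We have $\|Z_{tu}\|_F\le K\sqrt N$ and $\|Z_{tu}\|_*\le\|Y_t\|_F\|Y_u\|_F=N$. Since $\hat M\approx M_0$, it follows that
\[
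\Big|\Big\langle Z_{tu},\,\hat M-\sum_{t',u'}\Theta_{t'u'}Z_{t'u'}\Big\rangle\Big|\le K\eta N .
\]
The normal equations give $\|\hat\Theta-\Theta\|\le K\eta$. Likewise $\|\hat T-T\|_F\le K\eta\sqrt N$, and so $|\hat s-s|\le K\eta$.

Let $J$ be the shift with $Je_\ell=e_{\ell+1}$ and $Je_L=0$. Then $\mathbf 1\mathbf 1^\top-\Gamma^\top=I+\Gamma=(I-J)^{-1}$, and hence
\[
\Xi:=\Theta(ss^\top-\Theta^\top)^{-1}=OJO^{-1},\qquad \Xi^{\ell-1}(I-\Xi)s=Oe_\ell .
\]
The inverse here has norm at most $K$, so $\|O^{-1}\hat\Xi O-J\|\le K\eta$. As $\|J\|\le1$, the first $L$ powers of these two matrices differ by at most $(1+K\eta)^L-1\le2LK\eta$. Thus $|\hat o_\ell-Oe_\ell|\le K\eta$. Clipping and symmetrization are non-expansive and fix $B_\ell$, so $\|\hat B_\ell-B_\ell\|_F\le K\eta\sqrt N$. Together with Lemma~\ref{lem:moments} and $\|B_\ell\|_F,\|G\|_F\ge\sqrt N/K$, this proves (i).

(ii) Now $\nu=N^{-1/2}$ and $\eta\sqrt N=\rho$. Clipping keeps the columns in the range of $P$, so
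\[
\|\hat B_\ell\|_\inj\le\fl(P)K_0\le K/\sqrt N .
\]
Let $g_\ell=z_\ell-z_{\ell-1}$, and let $\psi_\ell$ be $(\hat B_\ell-B_\ell)(z_{\ell-1},z_{\ell-1})$ minus its mean. The functions $\psi_\ell$ and $(\hat G-G)z_L$ are $K$-Lipschitz and, by the Poincar\'e inequality and \eqref{eq:poincare}, have $L^2$ norm at most $K\rho$. Call $x$ \emph{good} if they all have norm at most $K\rho$ at $x$. By Gaussian concentration, $x$ is good with probability at least $1-N^{-10}$. With probability at least $0.995$, all batch inputs are good and the batch average of every $g_\ell$ has norm at most $K$.

Let $\epsilon_\ell$ be the supremum of $|\hat z_\ell-z_\ell|$ over good inputs. If $\epsilon_{\ell-1}\le\sqrt N$, then on good inputs
\[
\hat B_\ell(\hat z_{\ell-1},\hat z_{\ell-1})=g_\ell+\psi_\ell+\text{const}+\zeta,\qquad |\zeta|\le\|\hat B_\ell\|_\inj(2|z_{\ell-1}|+\epsilon_{\ell-1})\epsilon_{\ell-1}\le K\epsilon_{\ell-1}.
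\]
Subtracting the batch average removes the constant, so $\epsilon_\ell\le K\epsilon_{\ell-1}+K\rho$. Starting from $\epsilon_0=0$, we get $\epsilon_\ell\le K^\ell\rho$, which stays below $\sqrt N$ because $\varepsilon\le1$. On good inputs, finally,
\[
|\hat F-F|\le|\hat\mu-\mu_L|+\kappa\epsilon_L+|(\hat G-G)z_L|\le K_*^L\rho=\varepsilon\sqrt N .\qedhere
\]
\end{proof}

\appendix

\section{Proof of the Hardness in Direct Space}

A correlational query of tolerance $\tau$ is a function $q:\R^N\to\R^N$ with $\E|q|^2\le1$. Its answer is any number within $\tau$ of $\E\langle q(x),F(x)\rangle$. Here the frozen entries are signs and all masks are allowed, so the mask is just the array of triadic weights, up to signs and the factor $N$. The construction computes intermediate products and then erases them, as in the register programs of \cite{benor} and the gate ladders of \cite{barenco}. The final step is the usual second-moment argument for statistical queries \cite{szorenyi}.

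\begin{theorem}\label{th:direct}
Fix $s\ge2$ and $L=4s-4$. There are constants $\kappa$ and $c_1>0$ such that, for every large multiple $N$ of $2s+1$, the following holds. Suppose that a deterministic algorithm makes $M$ adaptive correlational queries of tolerance $\tau$ and, for every $\kappa$-regular network of depth $L$ in direct space, returns $\hat F$ with $\Pr_x(|\hat F-F|\le c_1\sqrt N)\ge2/3$. Then $M/\tau^2\ge c_1N^{L/4+2}$.
\end{theorem}

\begin{proof}
Constants may depend on $s$. Split the neurons into blocks $u_0,\dots,u_s,v_1,\dots,v_s$ of size $d=N/(2s+1)$. Let $T_1,\dots,T_s$ be independent symmetric bilinear maps on $\R^d$, with entries $\pm1/d$ that are uniform and independent up to symmetry. With probability tending to one,
\begin{equation}\label{eq:good}
\|T_t\|_\inj\le C/\sqrt d,\qquad \sum_i|T_t(e_i,u)|^2\ge\tfrac12|u|^2\quad\text{for all }t\text{ and }u .
\end{equation}
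For the second property, the sum has mean one for each unit $u$, and by Hanson--Wright it deviates by $1/4$ with probability $e^{-\Omega(d^2)}$. A $1/4$-net concludes.

\emph{The networks.} Let $g_t$ be the layer $u_t\leftarrow u_t+T_t(v_t,u_{t-1})$. Its inverse is also a triadic layer. Let $g'$ apply $g_2,\dots,g_{s-1},g_s,g_{s-1}^{-1},\dots,g_2^{-1}$ in this order. It changes only $u_s$, adding a linear function of $u_1,\dots,u_{s-1}$ in which $u_1$ has the coefficient $T_s(v_s,\cdot)\cdots T_2(v_2,\cdot)$. The sequence $g_1,g',g_1^{-1},(g')^{-1}$ has $4s-4$ layers, and its only effect is to add
\[
\Phi=T_s\big(v_s,T_{s-1}(v_{s-1},\dots T_1(v_1,u_0)\dots)\big)
\]
to $u_s$. Thus $F=\pi+\Phi\circ\pi$.

Under \eqref{eq:good}, condition (R2) holds with a constant $\kappa$. The $v$-blocks never change and the $u$-blocks are odd in $(u_0,\dots,u_s)$, so $\mu_\ell=0$ and $G_\ell=I$. This gives (R3).

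To obtain (R1), conjugate every layer by the orthogonal matrix $\mathsf R\otimes I_d$, where $\mathsf R=I-\frac2{2s+1}\mathbf 1\mathbf 1^\top$. This preserves the input law, (R2) and (R3). Let $\alpha$ and $\alpha'$ be the diagonal and off-diagonal entries of $\mathsf R$. By the symmetry of $T_t$, every entry of a conjugated tensor is $\pm1/(2d)$, times an entry of $\mathsf R$, times one of
\[
2\alpha'^2,\qquad \alpha'(\alpha+\alpha'),\qquad 2\alpha\alpha',\qquad \alpha^2+\alpha'^2 .
\]
None of these vanishes, because $2s+1\ge5$. All mask entries are therefore bounded above and below in absolute value. We continue in the block coordinates.

\emph{The queries.} The functions $(v_{1,i_1}\cdots v_{s,i_s}u_{0,j})\circ\pi$ are orthogonal, by sign symmetry, and have $L^2$ norm at most one. For a fixed query $q$, the number $\E_x\langle q,\Phi\circ\pi\rangle$ is a multilinear form in $T_1,\dots,T_s$. By Bessel's inequality its coefficients have squared norm at most $d^{s-1}$, one factor $d$ for each internal index. Each $T_t$ is centered with covariance at most $2d^{-2}I$. Hence
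\[
\E_T\big(\E_x\langle q,\Phi\circ\pi\rangle\big)^2\le2^sd^{-s-1}.
\]
Answer all queries as if $F=\pi$. This fixes the queries and the output $\hat F$. If $M2^sd^{-s-1}/\tau^2<1/2$, some choice of the $T_t$ satisfies \eqref{eq:good} and makes every answer valid. Changing the sign of $T_1$ shows that the answers are valid for both networks $\pi\pm\Phi\circ\pi$.

By \eqref{eq:good}, $\E|\Phi|^2\ge2^{-s}d$. The function $\Phi\circ\pi$ is $O(1)$-Lipschitz and differs from $\Phi$ by $o(1)$ in $L^2$. For small $c_1$, it follows that $|\Phi\circ\pi|>c_1\sqrt N$ with probability at least $0.9$. So $\hat F$ cannot meet the requirement for both networks. Since $s+1=L/4+2$, the theorem follows.
\end{proof}

\section{Examples of Regular Networks}\label{app:examples}

In both examples the biases vanish and the matrices $W_\ell$ are orthogonal.

\paragraph{Any depth.} Let the input eigenvalues vanish and let $\alpha/2\le|\tilde\lambda_k^{(out)}|\le\alpha$, where $\alpha=c_2/L$ and $c_2$ is a small constant. With probability at least $1-Le^{-N}$, we have $\|Q_\ell\|_\inj\le C\alpha/\sqrt N$ for all such eigenvalues at once, because they only rescale the outputs. By induction $|h_\ell|\le(3+\ell/L)\sqrt N$. The Jacobian of each layer is then within $1/(2L)$ of $W_\ell$, both at $h_{\ell-1}$ and at $\mu_{\ell-1}$. All these networks are therefore $O(L)$-regular, however the eigenvalues and the $W_\ell$ depend on the frozen tensors.

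\paragraph{Fixed depth and strong interactions.} Fix $L$ and $\alpha\ge1$. Choose the $W_\ell$ and masks with $1/\alpha\le|a^\ell_{kij}|\le\alpha$ before the frozen tensors. With probability tending to one, $\|Q_\ell\|_\inj=O(N^{-1/2})$, which gives (R2) with a constant $\kappa$. For $X=\E_xh_{\ell-1}h_{\ell-1}^\top$ we have
\[
\mu_\ell=W_\ell\mu_{\ell-1}+Q_\ell^DX,\qquad \E_{\phi^\ell}|Q_\ell^DX|^2\le\alpha^2\|X\|_F^2/N,\qquad \|X\|_F\le C\sqrt N+|\mu_{\ell-1}|^2 .
\]
By induction, $|\mu_\ell|$ is bounded in probability. Thus $\|Df_\ell(\mu_{\ell-1})-W_\ell\|\to0$ in probability, and (R3) holds.

These networks are far from polynomials of lower degree. The top homogeneous part of $f_\ell\circ\dots\circ f_1$ is $T_\ell=Q_\ell(T_{\ell-1},T_{\ell-1})$, with $T_0(x)=x$. By the Hermite expansion, the squared $L^2$ distance of $f_L\circ\dots\circ f_1$ from the polynomials of degree below $2^L$ equals $\E|T_L(\zeta)|^2$, where $\zeta$ is a standard complex Gaussian vector. Given $\zeta$ and the earlier layers, the coordinates of $T_\ell(\zeta)$ are independent and subgaussian with comparable variances. Chebyshev's inequality gives $|T_\ell|^2\ge|T_{\ell-1}|^4/(4\alpha^2N)$ with probability $1-O(1/N)$. By Fubini's theorem, the distance is $\Omega(\sqrt N)$ with probability tending to one, and composing with $\pi$ changes it by $o(1)$. Polynomial regression on these networks thus needs the full degree $2^L$, while Theorem~\ref{th:main} learns them from moments of order three.

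\begin{thebibliography}{99}\small
\bibitem{giles} C.~L. Giles and T.~Maxwell, ``Learning, invariance, and generalization in high-order neural networks,'' \emph{Applied Optics} 26, 1987.
\bibitem{peri} G.~Peri, T.~Carletti, D.~Fanelli, and D.~Febbe, ``Spectral higher-order neural networks,'' arXiv:2603.28420, 2026.
\bibitem{giambagli} L.~Giambagli, L.~Buffoni, T.~Carletti, W.~Nocentini, and D.~Fanelli, ``Machine learning in spectral domain,'' \emph{Nature Communications} 12, 2021.
\bibitem{peri2} G.~Peri, D.~Febbe, and D.~Fanelli, ``Spectral higher-order neural networks have sharp expressivity bounds,'' arXiv:2607.19042, 2026.
\bibitem{janzamin} M.~Janzamin, H.~Sedghi, and A.~Anandkumar, ``Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods,'' arXiv:1506.08473, 2015.
\bibitem{ge} R.~Ge, R.~Kuditipudi, Z.~Li, and X.~Wang, ``Learning two-layer neural networks with symmetric inputs,'' ICLR, 2019.
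\bibitem{dsv1} A.~Daniely, N.~Srebro, and G.~Vardi, ``Computational complexity of learning neural networks: smoothness and degeneracy,'' NeurIPS, 2023.
\bibitem{ckm} S.~Chen, A.~Klivans, and R.~Meka, ``Learning deep ReLU networks is fixed-parameter tractable,'' FOCS, 2021.
\bibitem{dsv2} A.~Daniely, N.~Srebro, and G.~Vardi, ``Most neural networks are almost learnable,'' arXiv:2305.16508, 2023.
\bibitem{allenzhu} Z.~Allen-Zhu and Y.~Li, ``Backward feature correction: how deep learning performs deep (hierarchical) learning,'' COLT, 2023.
\bibitem{daniely} A.~Daniely, ``Deep networks learn deep hierarchical models,'' arXiv:2601.00455, 2026.
\bibitem{fu} H.~Fu, Z.~Wang, E.~Nichani, and J.~D. Lee, ``Learning hierarchical polynomials of multiple nonlinear features with three-layer networks,'' arXiv:2411.17201, 2024.
\bibitem{tabanelli} H.~Tabanelli, Y.~Dandi, L.~Pesce, and F.~Krzakala, ``Deep learning of compositional targets with hierarchical spectral methods,'' arXiv:2602.10867, 2026.
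\bibitem{dahlgren} I.~Dahlgren, G.~L. Marchetti, and K.~Kohn, ``Polynomial residual networks are generically identifiable,'' arXiv:2610.33738, 2026.
\bibitem{tang} J.~Tang, Q.~Chen, S.~Ding, and C.~Fang, ``Beyond overparameterization: provable learning of input-convex multi-layer polynomial networks with active queries,'' arXiv:2610.04999, 2026.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electronic Communications in Probability} 18, 2013.
\bibitem{tropp} J.~A. Tropp, ``The expected norm of a sum of independent random matrices: an elementary approach,'' in \emph{High Dimensional Probability VII}, 2016.
\bibitem{hokalman} B.~L. Ho and R.~E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \emph{Regelungstechnik} 14, 1966.
\bibitem{foobi} L.~De~Lathauwer, J.~Castaing, and J.-F. Cardoso, ``Fourth-order cumulant-based blind identification of underdetermined mixtures,'' \emph{IEEE Transactions on Signal Processing} 55, 2007.
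\bibitem{hsss} S.~Hopkins, T.~Schramm, J.~Shi, and D.~Steurer, ``Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors,'' STOC, 2016.
\bibitem{pss} M.~Pfeffer, A.~Seigal, and B.~Sturmfels, ``Learning paths from signature tensors,'' \emph{SIAM Journal on Matrix Analysis and Applications} 40, 2019.
\bibitem{wedin} P.-\AA. Wedin, ``Perturbation bounds in connection with singular value decomposition,'' \emph{BIT} 12, 1972.
\bibitem{benor} M.~Ben-Or and R.~Cleve, ``Computing algebraic formulas using a constant number of registers,'' \emph{SIAM Journal on Computing} 21, 1992.
\bibitem{barenco} A.~Barenco et al., ``Elementary gates for quantum computation,'' \emph{Physical Review A} 52, 1995.
\bibitem{szorenyi} B.~Sz\"or\'enyi, ``Characterizing statistical query learning: simplified notions and proofs,'' ALT, 2009.
\end{thebibliography}

\end{document}
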